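\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak c}
\newcommand{\uu}{\mathfrak u}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact minimax deviations for mean estimation with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, up to a factor $1+o(1)$, the smallest probability of an error $\sigma\sqrt{k/N}$ that an estimator of the mean can guarantee over all distributions with finite, unknown variance $\sigma^2$. In the whole range $1\ll k\ll N$ it equals $\cc\,(2\pi k)^{-1/2}(1+k/N)^{-N/2}$. The constant $\cc$ is the norm of an explicit Jacobi operator, and it passes from $2$ to $1$ as $k$ crosses $N^{2/3}$. The estimator underlying the upper bound also has the deviation guarantees of Minsker's efficient median of means, for more confidence levels and with no moments beyond the second.
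\end{abstract}

\section{Introduction.}

Suppose that $X_1,\ldots,X_N$ are independent copies of a random variable $X$ whose law $P$ has unknown mean $\mu$ and unknown variance $\sigma^2\in(0,\infty)$. For normal data, the sample mean misses $\mu$ by $\sigma\sqrt{t/N}$ with probability at most $2e^{-t/2}$. One would like an estimator $\wt\mu$ that does nearly as well for heavy-tailed data, in the sense that
\begin{equation}
\label{eq:old}
\PP\left(|\wt\mu-\mu|\geq\sigma\sqrt{\frac tN}\right)\leq 3\exp\left(-\frac{t}{2(1+o(1))}\right).
\end{equation}

Bounds of this kind were proved by \citet{catoni} and \citet{devroye} when the variance is known or the kurtosis is bounded. \citet{lv} removed these assumptions for an estimator tuned to a single level $1\ll t\ll N$, and \citet{rubtsov} gave explicit finite-sample constants for a related procedure. \citet{minsker22,minsker23} obtained \eqref{eq:old} simultaneously for many $t$ from medians of means over overlapping groups of $m=\lfloor N/k\rfloor$ observations. Theorem 1 of \citet{minsker23} assumes $2+\eps$ finite moments and covers $kg^2(m)\ll t\ll k/l$. Here $g$ is the function \eqref{eq:g} below, $l\to\infty$ is a parameter of the construction, and the $o(1)$ term depends on $P$.

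Because its $o(1)$ is in the exponent, \eqref{eq:old} locates the probability only within a factor $e^{o(t)}$. More is known about the exponent when a bound on the variance is given. For a fixed error $\rho\sigma$, \citet{vpz} show that the optimal exponential rate is $\frac12\log(1+\rho^2)$, and that it is attained for every $N$. For unknown variance, \citet{dm} derive lower bounds from the Hellinger distance between classes with prescribed means and variances.

In this note we determine the probability itself. Let
\[
R_N(k)=\inf_{\wt\mu}\sup_P\ \PP\left(|\wt\mu-\mu|\geq\sigma\sqrt{\frac kN}\right),
\]
where the infimum is over all estimators and the supremum is over all laws with $0<\sigma^2<\infty$. We compute $R_N(k)$ up to a factor $1+o(1)$ whenever $1\ll k\ll N$. For $k\gg\sqrt N$ it is much larger than the Gaussian tail, and at $k\asymp N^{2/3}$ its leading constant undergoes a transition. The basic estimator that we use also satisfies \eqref{eq:old} for $kg^2(m)\ll t\leq k$ under finite variance alone. It is not a median of means. It is a recalibrated, jointly fitted version of the estimator of \citet{lv}.

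\subsection{Notation.}

All limits are taken as $k\to\infty$ and $N/k\to\infty$, and both quantities are always assumed to be large enough. We write $a\ll b$ for $a/b\to0$. The constants $c,C>0$ and the terms $O(\cdot)$, $o(\cdot)$ may change from one occurrence to the next, and they \emph{never depend on $P$}. We put $\varphi(x)=e^{-x^2/2}$.

Two classical facts will be used \citep[see][]{petrov}. Let $\Sigma$ be a sum of $N$ independent copies of $\xi$. Bernstein's inequality states that
$\PP(|\Sigma-\E\Sigma|\geq x)\leq2\exp\left(-c\min(x^2/\var\Sigma,\ x/\|\xi\|_\infty)\right)$.
The Berry--Esseen theorem implies that, for $F$ of total variation $V$ and a normal variable $\Sigma'$ with the same mean and variance as $\Sigma$,
\begin{equation}
\label{eq:be}
|\E F(\Sigma)-\E F(\Sigma')|\leq CV\,\frac{N\E|\xi-\E\xi|^3}{(\var\Sigma)^{3/2}}.
\end{equation}

\section{Main results.}

The estimator has one parameter $k$, which plays the role of the number of groups in the median of means. Set
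\[
\rho=\sqrt{\frac kN},\qquad\theta=\frac{\rho}{\sqrt{1+\rho^2}},\qquad
B=\theta^2\,\frac{3\artanh\theta-\theta}{\artanh\theta-\theta}.
\]
Note that $B$ is an analytic function of $\theta^2$ near $0$, and $B=6+O(\theta^2)$. Let
\[
\psi(v)=v\max\left(1-v^2/B,\,0\right),\qquad\chi(v)=\min(v^2,B).
\]
If some value occurs in the sample at least $N(1-\theta^2/B)$ times, let $\wh\mu$ be this value and $\wh s=0$. Otherwise let $(\wh\mu,\wh s)\in\R\times(0,\infty)$ be any measurably chosen solution of
\begin{equation}
\label{eq:est}
\sum_{i=1}^N\psi(v_i)=0,\qquad\sum_{i=1}^N\chi(v_i)=N\theta^2,
\end{equation}
where $v_i=(X_i-\wh\mu)/\wh s$. A solution exists. Indeed, for each trial location $x$ the second equation has a unique root $s(x)>0$, which is continuous in $x$. As $x\to\pm\infty$ we have $(X_i-x)/s(x)\to\mp\theta$, so the first sum changes sign.

With $B=6$ and $\rho$ in place of $\theta$, these are rescaled forms of the estimating functions of \citet{lv}, who use them for a one-step correction of the median of means. Fitting location and scale together goes back to \citet{huber}. The particular values of $B$ and $\theta$ produce the exact cancellations that we need when $k\gg\sqrt N$.

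To state the result, define
\[
\Lambda=\frac N2\log\left(1+\frac kN\right),\qquad\Delta=\frac{e^{-\Lambda}}{\sqrt{2\pi k}},\qquad\eta=\frac{k^{3/2}}{3N},
\]
and
\begin{equation}
\label{eq:c}
\cc(\eta)=\sup\ 2\sum_{j\in\mathbb Z}a_ja_{j+1}\,\varphi\big(2\eta(j+y)\big),\qquad
\uu(\eta)=\sup_{z\in\R}\big(\varphi(z-\eta)+\varphi(z+\eta)\big).
\end{equation}
The first supremum is over $y\in[0,1]$ and finitely supported sequences $a_j\geq0$ with $\sum_ja_j^2=1$. Taking $a_0=a_1=2^{-1/2}$ and $y=0$, and using $2a_ja_{j+1}\leq a_j^2+a_{j+1}^2$, we see that
\begin{equation}
\label{eq:cu}
1\leq\cc(\eta)\leq\uu(\eta)\leq1+e^{-\eta^2/2}.
\end{equation}
Sequences that are constant on a long interval show that $\cc(\eta)\to2$ as $\eta\to0$. The function $\cc$ is continuous on $(0,\infty)$, because $|x\varphi'(x)|\leq1$ gives $|\cc(\eta)-\cc(\eta')|\leq2|\log(\eta/\eta')|$. Finally, as in \citet{minsker23}, let
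\begin{equation}
\label{eq:g}
g(m)=6\,\E\left[\left(\frac{X-\mu}{\sigma}\right)^2\min\left(\frac{|X-\mu|}{\sigma\sqrt m},\,1\right)\right].
\end{equation}
This function is nonincreasing and tends to $0$ for every law with finite variance.

\begin{theorem}
\label{th:main}
Let $k\to\infty$ and $N/k\to\infty$.
\begin{enumerate}
\item[(a)] The minimax probability of error is
\[
R_N(k)=\frac{\cc(\eta)+o(1)}{\sqrt{2\pi k}}\left(1+\frac kN\right)^{-N/2}.
\]
In particular, $R_N(k)/\Delta\to2$ if $k\ll N^{2/3}$, and $R_N(k)/\Delta\to1$ if $k\gg N^{2/3}$.
\item[(b)] Uniformly over all laws with $0<\sigma^2<\infty$,
\[
\PP\left(|\wh\mu-\mu|\geq\sigma\sqrt{\frac kN}\right)\leq(\uu(\eta)+o(1))\,\Delta.
\]
Thus $\wh\mu$ attains $(1+o(1))R_N(k)$ if $k\ll N^{2/3}$ or $k\gg N^{2/3}$. In all cases this value is attained by a corrected estimator of the form \eqref{eq:corr}.
\item[(c)] There is an absolute constant $C$ such that, if $\min(k,N/k)\geq C$, then for every such law and all $0<t\leq k$,
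\[
\PP\left(|\wh\mu-\mu|\geq\sigma\,\frac{\sqrt t+C\sqrt k\,g(N/k)}{\sqrt N}\right)\leq3\exp\left(-\frac{t}{2(1+k/N)}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item[(a)] Part (c) gives \eqref{eq:old} for $kg^2(N/k)\ll t\leq k$. Compared with Theorem 1 of \citet{minsker23}, the extra moment is not needed, the upper limit $o(k/l)$ becomes $k$, and $P$ enters only through $g$. At $t=k$, part (b) removes the dependence on $P$ and the $o(1)$ in the exponent.

The median of means has no distribution-free bound in the range $t\ll k/l$. To see this, let $X$ be Bernoulli with mean $1/(4m)$, where $m=\lfloor N/k\rfloor$. An average of $m$ observations is nonzero with probability at most $1/4$. By Markov's inequality, the median of any fixed family of such averages is $0$ with probability at least $1/2$. Its error is then at least $\sigma\sqrt{t/N}$ for all $t\leq k/4$.
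\item[(b)] The ratio of $R_N(k)$ to the two-sided normal tail at $\sqrt k$ is $(\cc(\eta)/2+o(1))\,e^{k/2-\Lambda}$, and $k/2-\Lambda\sim k^2/(4N)$. The ratio therefore tends to $1$ only when $k\ll\sqrt N$. The lower bound uses only laws on $\{-1,1\}$. For $k\ll N^{2/3}$, one such law can be least favorable for overestimation and for underestimation at once. For $k\gg N^{2/3}$ the two errors require incompatible values of the skewness, and the factor $2$ disappears.
\item[(c)] A root of \eqref{eq:est} can be approximated by bisection in the location, at a cost of $O(N\log N)$ operations per step. The theorem does not cover bounded $k$, or $k$ proportional to $N$.
\end{enumerate}
\end{remark}

\begin{proof}
The set of solutions of \eqref{eq:est} is affine equivariant. In all upper bounds we may therefore assume that
\begin{equation}
\label{eq:norm}
\mu=0,\qquad\sigma=\rho,\qquad\text{so that }\ \sigma\sqrt{k/N}=\rho^2.
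\end{equation}
We will often use the identities $N\theta^2=(1-\theta^2)k$ and $\Lambda=-\frac N2\log(1-\theta^2)$. Define
\[
\omega(v)=(\chi(v)-\theta^2)^2,\quad h(v)=\psi(v)(\chi(v)-\theta^2),\quad
\Omega=\sum_{i=1}^N\omega(v_i),\quad Z=\frac1{6\sqrt k}\sum_{i=1}^Nh(v_i),
\]
with $Z=0$ if $\wh s=0$. The statistic $Z$ is a rescaled, truncated sample skewness.

As in \citet{catoni} and \citet{lv}, we compare the estimating functions with logarithms of quadratic polynomials, whose expectations involve only $\mu$ and $\sigma$. For $r\in[1/10,4]$, let $\alpha=\alpha(r)$ be the positive root of $\alpha^2+\alpha r=2$, so that $1/5<\alpha^2<2$. Put
\begin{gather*}
\beta=\frac{\alpha}{2r}=\frac{\alpha^2}{2(2-\alpha^2)},\qquad
\lambda(r)=\alpha r-\beta(r^2-1)=1-\frac{\alpha^2}2+\beta,\\
p_r(v)=1+\alpha v+\beta(v^2-\theta^2),\qquad
\ell_r(v)=\min\big(\log p_r(v),2\big)-\log\big(1-\theta^2\lambda(r)\big).
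\end{gather*}
Then $p_r\geq\alpha^2/2-\beta\theta^2\geq1/11$. At $r=1$,
\begin{equation}
\label{eq:der}
\alpha=\lambda=1,\qquad\beta=\tfrac12,\qquad\alpha'=\lambda'=-\tfrac13,\qquad\beta'=-\tfrac23.
\end{equation}
Our first tool is deterministic. It produces the exponent $\Lambda$ with no error term.

\begin{lemma}
\label{lem:det}
There are absolute constants $c,\eps_0>0$ such that the following holds for all real numbers $v_1,\ldots,v_N$ satisfying \eqref{eq:est}.
\begin{enumerate}
\item[(a)] If $r\in[1/10,4]$ and $|r-1|\geq\eps_0$, then $\sum_i\log p_r(v_i)-N\log(1-\theta^2\lambda(r))\geq\Lambda+ck$.
\item[(b)] If $|r-1|\leq\eps_0$, then $\sum_i\ell_r(v_i)\geq\Lambda+c\left(\Omega+k(r-1)^2\right)$.
\item[(c)] If $r=1+o(1)$ and $\Omega=o(\sqrt k)$, then $\sum_i\ell_r(v_i)\geq\Lambda+(1-o(1))Z^2/2-o(1)$.
\end{enumerate}
\end{lemma}

The lemma is proved in Section \ref{sec:lemma}. In Section \ref{sec:dev} we deduce from it the following deviation bound.

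\begin{theorem}
\label{th:dev}
Fix a uniformly bounded and uniformly equicontinuous family $\mathcal B$ of functions on $\R$. For $b\in\mathcal B$, let
\begin{equation}
\label{eq:corr}
\wh\mu_b=\wh\mu+\frac{\wh s\,b(Z)}N.
\end{equation}
Then, uniformly in $P$ and in $b\in\mathcal B$,
\[
\PP\left(|\wh\mu_b-\mu|\geq\sigma\sqrt{\frac kN}\right)\leq
\left(\sup_{z\in\R}\left[\varphi(z-\eta)e^{b(z-\eta)}+\varphi(z+\eta)e^{-b(z+\eta)}\right]+o(1)\right)\Delta.
\]
\end{theorem}

\noindent\emph{Upper bounds in (a) and (b).}
The choice $b=0$ gives the inequality in (b). To optimize $b$, consider the operator
\[
TF(z)=\varphi(z-\eta)F(z-2\eta)+\varphi(z+\eta)F(z+2\eta).
\]
On each lattice $z+2\eta\mathbb Z$ it acts as a symmetric tridiagonal matrix with nonnegative entries. By \eqref{eq:c}, the $\ell_2$ operator norm of this matrix is at most $\cc=\cc(\eta)$. The value $T^n1(z)$ involves at most $2n+1$ lattice points, so $0\leq T^n1\leq\sqrt{2n+1}\,\cc^n$. Fix $\eps>0$ and set
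\[
F=\sum_{n\geq0}(\cc+\eps)^{-n}\,T^n1,\qquad b(x)=\log F(x-\eta)-\log F(x+\eta).
\]
Since $\cc\leq2$, the series converges uniformly in $z$ and $\eta$. Moreover, $F\geq1$, and $T^n1$ is Lipschitz with constant at most $n2^n$. Hence, as $\eta$ varies, the functions $b$ form a family to which Theorem \ref{th:dev} applies. The expression in square brackets equals $TF(z)/F(z)$, and $TF=(\cc+\eps)(F-1)$. The probability of error of $\wh\mu_b$ is thus at most $(\cc+\eps+o(1))\Delta$. It remains to let $\eps\to0$ slowly.

\medskip
\noindent\emph{Lower bound in (a).}
We apply Le Cam's two-point argument along a chain of hypotheses. Fix $y$ and $(a_j)$ as in \eqref{eq:c}, and let $\gamma=\arctan\rho$ and $\tau_j=2(j+y)\gamma$. For the finitely many relevant $j$, let $P_j$ be the law on $\{-1,1\}$ with mean $\mu_j=\sin(\tau_j-\gamma)$. Its standard deviation is $\sigma_j=\cos(\tau_j-\gamma)$, and
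\[
\mu_j+\rho\sigma_j=\mu_{j+1}-\rho\sigma_{j+1}=\frac{\sin\tau_j}{\cos\gamma}=:m_j.
\]
Averaging over $j$ with weights $a_j^2$, we see that the worst-case probability of error of any estimator $\wt\mu$, randomized or not, is at least
\begin{equation}
\label{eq:bayes}
\sum_j\left[a_j^2P_j^N(\wt\mu\geq m_j)+a_{j+1}^2P_{j+1}^N(\wt\mu\leq m_j)\right]
\geq\sum_j\sum_{x\in\{-1,1\}^N}\min\left(a_j^2P_j^N(x),\,a_{j+1}^2P_{j+1}^N(x)\right).
\end{equation}
For $x=\pm1$ we have $\sqrt{P_j(x)P_{j+1}(x)}=\frac12(\cos\gamma+x\sin\tau_j)=Q_j(x)\cos\gamma$, where $Q_j$ is the law on $\{-1,1\}$ with mean $m_j$. Also, $\cos^N\gamma=e^{-\Lambda}$. Let $\xi=\frac12\log(P_{j+1}/P_j)$ and $\Sigma=\sum_i\xi(X_i)$. If $a_ja_{j+1}>0$, the $j$-th term on the right of \eqref{eq:bayes} equals
\begin{equation}
\label{eq:term}
a_ja_{j+1}e^{-\Lambda}\,\E_{Q_j}\exp\left(-\left|\Sigma+\log(a_{j+1}/a_j)\right|\right).
\end{equation}
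The derivative of $\log(1+x\sin\tau)$ in $\tau$ is $x\sec\tau-\tan\tau$. Taylor's formula gives
\[
\xi(x)=\gamma\,(x\sec\tau_j-\tan\tau_j)+\frac{\gamma^3}6(x-2\tau_j)+O(\gamma^5),\qquad
\E_{Q_j}\xi=\frac{\tau_j\gamma^3}3+O(\gamma^5),
\]
with constants that depend on $j$. Consequently, under $Q_j$,
\[
\var\Sigma=(1+o(1))k,\qquad\E\Sigma/\sqrt k=2\eta(j+y)+O(\eta\gamma).
\]
The error in \eqref{eq:be} is $O(N^{-1/2})=o(k^{-1/2})$, and $\int e^{-|x|}dx=2$. Hence, for bounded $\eta$, \eqref{eq:term} equals $\big(2a_ja_{j+1}\varphi(2\eta(j+y))+o(1)\big)\Delta$.

Pass to a subsequence along which $\eta$ has a limit in $[0,\infty]$. If the limit is finite, optimizing over $y$ and $(a_j)$ and using the continuity of $\cc$ (with $\cc(0)=2$) gives $R_N(k)\geq(\cc(\eta)-o(1))\Delta$. If $\eta\to\infty$, take $y=0$ and $a_0=a_1=2^{-1/2}$. Then $\E_{Q_0}\xi=0$ exactly, by symmetry, and the same computation gives $R_N(k)\geq(1-o(1))\Delta$. By \eqref{eq:cu}, this suffices.

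\medskip
\noindent\emph{Part (c).}
We return to \eqref{eq:norm} and write $g=g(N/k)$. Then $\E[X^2\min(|X|,1)]=\rho^2g/6$. Since $\E[X^2;|X|\geq\rho/2]\geq3\rho^2/4$, we have $g\geq\rho$. By (b), $\PP(|\wh\mu|\geq\rho^2)\leq3\Delta$, and $\Lambda\geq k/(2(1+\rho^2))$. This proves (c) if $g$ is larger than a fixed positive constant, so we may assume that $g$ is small.

Let $Y=\max(-1,\min(X,1))$, and define $Y_i$ from $X_i$ in the same way. Each of $|\E Y|$, $\E|Y|^3$ and $\rho^2-\E Y^2$ is at most $\rho^2g$. Therefore
\[
\E e^{-4Y^2}\leq1-4\rho^2+C\rho^2g,\qquad\E e^{2\min(X^2,4B)}\leq1+2\rho^2+C\rho^2g.
\]
By Markov's inequality, outside an event of probability $3\Delta+2e^{-k}$,
\[
|\wh\mu|<\rho^2,\qquad\sum_iY_i^2\geq\frac k2,\qquad\sum_i\min(X_i^2,4B)\leq2k.
\]
The function $\sqrt\chi$ is $1$-Lipschitz, so the triangle inequality in $\R^N$ then gives
\[
\sum_i\chi\big(2(X_i-\wh\mu)\big)\geq(\sqrt2-2\rho)^2k>N\theta^2,\qquad
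\sum_i\chi\Big(\frac{X_i-\wh\mu}2\Big)\leq\Big(\frac1{\sqrt2}+\frac\rho2\Big)^2k<N\theta^2.
\]
It follows that $1/2\leq\wh s\leq2$. (If $\wh s$ were $0$, at most $N\theta^2/B$ terms of the first sum would be nonzero.) Considering $|X_i|\leq1$ and $|X_i|>1$ separately, we get $\wh s\,\psi(v_i)=Y_i-\wh\mu+O(|Y_i|^3+\rho^6)$. By \eqref{eq:est},
\[
N|\wh\mu|\leq\Big|\sum_iY_i\Big|+C_1\sum_i|Y_i|^3+C_1kg.
\]
For $x=\sqrt{t/k}\leq1$ we have $\E\exp\left(x(\pm Y+C_1|Y|^3)\right)\leq1+x^2\rho^2/2+C_2x\rho^2g$. Hence each of the two sums $\sum_i(\pm Y_i+C_1|Y_i|^3)$ reaches $\sqrt{tk}+C_2kg$ with probability at most $e^{-t/2}$. Since $N|\wh\mu|/\sqrt k=\sqrt N|\wh\mu|/\sigma$, the probability in (c) is at most $2e^{-t/2}+3\Delta+2e^{-k}$, and the claim follows.
\end{proof}

\section{Proof of Lemma \ref{lem:det}.}
\label{sec:lemma}

\noindent\emph{The limit $\theta=0$.}
Let $\psi_0,\chi_0$ denote $\psi,\chi$ with $B=6$, and set
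\[
D_r^0(v)=\log(1+\alpha v+\beta v^2)-\alpha\psi_0(v)-\frac{\alpha^2-1}2\chi_0(v).
\]
We claim that $D_r^0(v)>0$ for all $v\neq0$ and $r\in[1/10,4]$. The non-strict inequality is essentially Lemma 7 of \citet{lv} in another parametrization. We give a proof because we need strictness. For $|v|<\sqrt6$, differentiation gives
\begin{equation}
\label{eq:factor}
\frac{d}{dv}D_r^0(v)=\frac{v\,(\alpha v+2)\,(\alpha v+2-2\alpha^2)^2}{4(2-\alpha^2)(1+\alpha v+\beta v^2)},
\end{equation}
while $\psi_0$ and $\chi_0$ are constant for $|v|\geq\sqrt6$. Thus $D_r^0$ vanishes at $0$ and increases strictly on $[0,\infty)$. As $v$ moves from $0$ to $-\sqrt6$, it first increases strictly and then possibly decreases. It is therefore enough to treat $v\leq-\sqrt6$. With $u=\alpha^2$, we must show that $1+\alpha v+\beta v^2>e^{3(u-1)}$ for these $v$.

The quadratic attains its minimum $u/2$ at $v=-r$. The function $\log(u/2)-3(u-1)$ is concave, and its values at $u=1/5$ and $u=1/2$ are $2.4-\log10>0$ and $1.5-\log4>0$. This settles the case $u\leq1/2$. If $1/2\leq u<2$, then $r=(2-u)/\sqrt u<\sqrt6$. Using $\sqrt6\,\alpha\leq1+3u/2$, we obtain for $v\leq-\sqrt6$
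\[
1+\alpha v+\beta v^2\geq1-\sqrt6\,\alpha+6\beta\geq\frac{3u^2}{2(2-u)}.
\]
The function $\log\frac{3u^2}{2(2-u)}-3(u-1)$ has derivative $\frac{(u-1)(3u-4)}{u(2-u)}$. Its minimum over $[1/2,2)$ is therefore at $1/2$ or $4/3$, where its values are $1.5-\log4>0$ and $\log4-1>0$. The claim follows.

By \eqref{eq:factor} and \eqref{eq:der}, the Taylor coefficients of $D^0_r$ at $v=0$ of orders $2$, $3$ and $4$ are
\begin{equation}
\label{eq:taylor}
\frac{(1-\alpha^2)^2}{2-\alpha^2}=\frac49\eps^2+O(|\eps|^3),\qquad
\frac{\alpha^3}3-\alpha\beta+\frac\alpha6=\frac49\eps+O(\eps^2),\qquad
\frac18+O(|\eps|),
\end{equation}
where $\eps=r-1$.

\medskip
\noindent\emph{Parts (b) and (c).}
For small $\eps$ and $\theta$, the truncation in $\ell_r$ is inactive on $[-1,1]$. We have $\ell_r(\pm\theta)-\Lambda/N=c_0\pm\artanh(\alpha\theta)$, where
\[
c_0=\tfrac12\log(1-\alpha^2\theta^2)-\log(1-\theta^2\lambda(r))+\tfrac12\log(1-\theta^2).
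\]
Put $A=\artanh(\alpha\theta)/\psi(\theta)$. Hermite interpolation at the double nodes $\pm\theta$ gives, for $|v|\leq1$,
\begin{equation}
\label{eq:hermite}
\ell_r(v)-\frac\Lambda N-A\psi(v)=c_0+(\Gamma+c_3v)(v^2-\theta^2)+c_4(v)(v^2-\theta^2)^2.
\end{equation}
Let $c_2=c_0/\theta^2$, and define on the whole line
\[
D(v)=\ell_r(v)-\frac\Lambda N-A\psi(v)-(\Gamma-c_2)(\chi(v)-\theta^2).
\]
By \eqref{eq:est}, $\sum_iD(v_i)=\sum_i\ell_r(v_i)-\Lambda$. For $|v|\leq1$,
\[
D(v)=c_2v^2+c_3v(v^2-\theta^2)+c_4(v)(v^2-\theta^2)^2.
\]

The quantities $A$ and $c_2$ extend smoothly to $\theta=0$ by their formulas. So do $\Gamma$, $c_3$ and $c_4(v)$, jointly in all variables, because they are built from divided differences of a smooth function. At $\theta=0$ we have $A=\alpha$, $\Gamma=\beta-\alpha^2/2$ and $c_2=\beta+1/2-\alpha^2$. Hence $D=D_r^0$ there, and $c_2,c_3,c_4(0)$ are the coefficients \eqref{eq:taylor}.

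Now let $r=1$, with $\theta$ small but otherwise arbitrary. By \eqref{eq:der}, $c_0=0$ and $\partial_rc_0=\theta^2(\lambda'-\alpha')/(1-\theta^2)=0$. Moreover $\ell_1'(\pm\theta)=1$, and the definition of $B$ is equivalent to
\[
A\psi'(\pm\theta)=\frac{\artanh\theta}{\theta}\cdot\frac{1-3\theta^2/B}{1-\theta^2/B}=1.
\]
So the left side of \eqref{eq:hermite} has double zeros at $\pm\theta$, and $c_3=0$.

Thus $c_2$, $\partial_rc_2$ and $c_3$ vanish at $r=1$ for every $\theta$. Together with \eqref{eq:taylor}, this yields
\[
c_2=\left(\tfrac49+O(\theta+|\eps|)\right)\eps^2,\qquad c_3=\left(\tfrac49+O(\theta+|\eps|)\right)\eps,\qquad c_4(v)=\tfrac18+O(\theta+|\eps|+|v|).
\]
The form $\frac49x^2+\frac49xy+\frac18y^2=\frac49(x+\frac y2)^2+\frac{y^2}{72}$ is positive definite. Therefore, for $|v|\leq1$,
\begin{equation}
\label{eq:form}
D(v)=\big(1+O(\theta+|\eps|+|v|)\big)\left[\frac49\Big(\eps v+\frac{v^2-\theta^2}2\Big)^2+\frac{\omega(v)}{72}\right].
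\end{equation}
It follows that $D(v)\geq c(\omega(v)+\eps^2\chi(v))$ when $\theta$, $|\eps|$ and $|v|$ are at most a small constant $v_0$. As $(\theta,\eps)\to0$, the function $D$ converges uniformly on $\R$ to $\min(D_1^0,\,2-\psi_0)$. This limit is bounded away from zero on $|v|\geq v_0$, since $\psi_0<1$. Hence $D\geq c(\omega+\eps^2\chi)$ on all of $\R$ if $|\eps|\leq\eps_0$ and $\theta$ is small. Summing over $i$ proves (b).

For (c), fix a small $v_1>0$ and let $I=\{i:|v_i|\leq v_1\}$. Once $\theta\leq v_1/2$, at most $C\Omega/v_1^4=o(\sqrt k)$ indices lie outside $I$. The function $h$ is bounded and $h^2\leq\chi\omega$, so the Cauchy--Schwarz inequality gives
\[
|Z|\leq\frac16\Big(\sum_{i\in I}\omega(v_i)\Big)^{1/2}+o(1).
\]
Since $D\geq0$, \eqref{eq:form} implies that $\sum_iD(v_i)\geq(1-Cv_1-o(1))\sum_{i\in I}\omega(v_i)/72$. Letting $v_1\to0$ slowly proves (c).

\medskip
\noindent\emph{Part (a).}
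For $|r-1|\geq\eps_0$, the ratio $D_r^0/\chi_0$ extends to a continuous positive function of $(r,v)$, by \eqref{eq:taylor}. It tends to infinity as $|v|\to\infty$, uniformly in $r$. Thus $D_r^0\geq c\chi_0$. Furthermore, $|\psi-\psi_0|+|\chi-\chi_0|\leq C\theta^2\chi$, and
\[
\log p_r(v)=\log(1+\alpha v+\beta v^2)-\beta\theta^2+O\big(\theta^2\sqrt{\chi(v)}+\theta^4\big).
\]
By \eqref{eq:est} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:l1}
\sum_i\sqrt{\chi(v_i)}\leq N\theta.
\end{equation}
The left side of (a) is therefore at least
\[
N\theta^2\left(\frac{\alpha^2-1}2+c-\beta+\lambda(r)\right)-O(k\theta)=\left(\frac12+c-o(1)\right)k.
\]
Since $\Lambda\leq k/2$, the proof is complete. \qed

\section{Proof of Theorem \ref{th:dev}.}
\label{sec:dev}

Assume \eqref{eq:norm}, and let $|b|\leq M$ for all $b\in\mathcal B$. In this section constants may depend on $\mathcal B$. We first bound $\PP(\wh\mu_b\geq\rho^2)$. A union bound over quadratics, in the spirit of \citet{lv}, loses a power of $k$, so we use it only to localize the sample. After that one quadratic suffices, and the prefactor comes from exponential tilting as in \citet{br}.

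\medskip
\noindent\emph{Step 1: a maximal inequality.}
Let $\mathcal Q$ be the set of polynomials $q(x)=1+a_1x+a_2(x^2-\rho^2)$ with $0\leq a_2\leq11$ and $q\geq1/22$. For these, $\E q(X)=1$ and $a_1^2\leq44$. We claim that
\begin{equation}
\label{eq:max}
\PP\Big(\sup_{q\in\mathcal Q}\sum_i\log q(X_i)\geq\Lambda+3\log k\Big)\leq\frac Ck\,e^{-\Lambda}=o(\Delta).
\end{equation}
Given $q$, let $\wt q$ be a polynomial of the same form with coefficients $\wt a_1,\wt a_2\in k^{-1}\mathbb Z$ such that $1\leq k(\wt a_2-a_2)\leq2$ and $\nu:=k(\wt a_1-a_1)\in[-1,1]$. We are free to choose the sign of $\nu$. With $\xi(x)=x/(kq(x))$, and since $kq\geq1$,
\[
\frac{\wt q}{q}\geq1+\nu\xi+\xi^2-\frac{44}N\geq\Big(1-\frac{60}N\Big)\exp\big(\nu\xi\,I\{|\xi|\leq1\}\big).
\]
Here we used that $1+\nu\xi+\xi^2$ is at least $3/4$ and at least $\exp(\nu\xi I\{|\xi|\leq1\})$. Choose the sign of $\nu$ so that $\nu\sum_i\xi(X_i)I\{|\xi(X_i)|\leq1\}\geq0$. Then $\prod_i\wt q(X_i)\geq c\prod_iq(X_i)$. There are $O(k^2)$ possible $\wt q$, each positive with mean one, so Markov's inequality gives \eqref{eq:max}.

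Let $\mathcal E$ be the event that $\wh\mu_b\geq\rho^2$ and the supremum in \eqref{eq:max} is less than $\Lambda+3\log k$. It suffices to bound $\PP(\mathcal E)$.

\medskip
\noindent\emph{Step 2: localization.}
Fix a sample in $\mathcal E$, and suppose first that $\wh s>0$. Regard $\wh\mu$ and $\wh s$ as constants. The variable $v=(X-\wh\mu)/\wh s$ has mean $-d$ and second moment $\theta^2r^2$, where
\[
d=\wh\mu/\wh s,\qquad\theta^2r^2=d^2+(\rho/\wh s)^2,\qquad r>0.
\]
The number $d'=d+M/N$ satisfies $d'\geq\rho\cdot\rho/\wh s$. Hence $d'\geq\theta\sqrt{d'^2+(\rho/\wh s)^2}\geq\theta(\theta r-M/N)$, and
\begin{equation}
\label{eq:d}
d\geq\theta^2r-2M/N.
\end{equation}
Define
\[
p(v)=\begin{cases}1+10v^2,&r<1/10,\\p_r(v),&1/10\leq r\leq4,\\\frac15+\frac45(1+v/r)^2,&r>4,\end{cases}
\qquad\qquad q(x)=\frac{p((x-\wh\mu)/\wh s)}{\E p(v)}.
\]
In each case $p\geq1/11$, the leading coefficient of $p$ is at most $r^{-2}$, and the formulas below show that $\E p(v)\leq2$. Since $1/\wh s\leq r$, we have $q\in\mathcal Q$.

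If $r<1/10$, then $\E p(v)\leq1+\theta^2/10$. By concavity, $\log p\geq B^{-1}\log(1+10B)\,\chi\geq0.68\,\chi$. So $\sum_i\log q(X_i)\geq0.58N\theta^2$, which is impossible on $\mathcal E$.

If $r>4$, then $\E p(v)\leq1-\frac45\theta^2+O(1/N)$ by \eqref{eq:d}. With $a=8/(5r)\leq0.4$, we have
\[
\log p(v)\geq a\psi(v)-0.27\chi(v).
\]
For $|v|\geq\sqrt B$ this holds because $\log5\leq0.27B$. For $|v|\leq\sqrt B$ we have $|av/2|\leq1/2$, and
\[
\log p(v)\geq2\log(1+av/2)\geq av-a^2v^2/2\geq a\psi(v)-\big(a/\sqrt B+a^2/2\big)v^2,
\]
where $a/\sqrt B+a^2/2\leq0.25$. So $\sum_i\log q(X_i)\geq0.53N\theta^2-O(1)$, which is again impossible.

The case $\wh s=0$ is excluded by the same polynomial, with $v/r$ replaced by $\theta(X-\wh\mu)/\sqrt{\wh\mu^2+\rho^2}$. This variable has mean at most $-\theta^2$ and second moment $\theta^2$, so the bound on $\E p$ is unchanged. The terms $\log p$ vanish except at $N\theta^2/B$ observations at most, where they are at least $-\log5$.

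Therefore $\wh s>0$ and $r\in[1/10,4]$. Now $\E p_r(v)=1-\theta^2\lambda(r)-\alpha(d-\theta^2r)$, and $-\log(1-x)\geq x$ gives
\[
\sum_i\log q(X_i)\geq\sum_i\log p_r(v_i)-N\log(1-\theta^2\lambda(r))+\frac{\alpha N(d-\theta^2r)}{1-\theta^2\lambda(r)}.
\]
By \eqref{eq:d} and parts (a) and (b) of Lemma \ref{lem:det},
\begin{equation}
\label{eq:loc0}
\Omega+k(r-1)^2+N|d-\theta^2r|\leq C\log k\qquad\text{on }\mathcal E.
\end{equation}

We now pass to coordinates that do not depend on the sample. Let $w=(1-\theta^2)(X-\rho^2)$, and define $w_i$ likewise. Then $\E w=-\theta^2$, $\E w^2=\theta^2$, and
\[
v_i=\kappa(w_i-\delta),\qquad\text{where }\ \kappa=\frac1{(1-\theta^2)\wh s},\quad\delta=(1-\theta^2)(\wh\mu-\rho^2).
\]
We have $\kappa^2\theta^2(1-\theta^2)=\theta^2r^2-d^2$ and $d=\kappa(\theta^2+\delta)$. By \eqref{eq:loc0}, $\kappa=r+O(N^{-1}\log k)$. Thus, on $\mathcal E$,
\begin{equation}
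\label{eq:loc}
\Omega+k(\kappa-1)^2+N|\delta|\leq C\log k,\qquad N\delta\geq-b(Z)/\kappa.
\end{equation}
The last inequality is a restatement of $\wh\mu_b\geq\rho^2$.

\medskip
\noindent\emph{Step 3: changing the scale.}
We claim that on $\mathcal E$, for every $s$ with $k(s-1)^2\leq C\log k$,
\begin{equation}
\label{eq:compare}
\sum_i\ell_s(sw_i)=\sum_i\ell_\kappa(v_i)+(1+o(1))N\delta+O\big(|s-\kappa|\sqrt{k\log k}\big).
\end{equation}
The function $x\mapsto\ell_s(sx)$ is Lipschitz, with derivative $s\alpha(s)+O(\sqrt{\chi(x)}+\theta^2)$ almost everywhere. Since $w_i=v_i/\kappa+\delta$, \eqref{eq:l1} gives
\[
\sum_i\ell_s(sw_i)-\sum_i\ell_s(sv_i/\kappa)=(1+o(1))N\delta.
\]

Next let $U(v)=\ell_s(sv/\kappa)-\ell_\kappa(v)$ and $\bar U=(U(\theta)+U(-\theta))/2$. For $s$ near $1$ we have $p_s(v)\geq c(1+v^2)$. Hence $\sup_\R|U|$ and the first three derivatives of $U$ on $[-1,1]$ are $O(|s-\kappa|)$. Choose $A_1$ so that $U-\bar U-A_1\psi$ vanishes at $\pm\theta$; then $A_1=O(|s-\kappa|)$. On $[-1,1]$ this difference equals $(v^2-\theta^2)A_2(v)$, where $A_2$ is a second divided difference, so $A_2$ and $A_2'$ are $O(|s-\kappa|)$. Since $\chi\omega\geq c$ outside $[-1,1]$, we have on the whole line
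\[
U=\bar U+A_1\psi+A_2(0)(\chi-\theta^2)+O\big(|s-\kappa|\sqrt{\chi\omega}\big).
\]
By \eqref{eq:est}, $\sum_iU(v_i)=N\bar U+O(|s-\kappa|\sqrt{k\Omega})$.

Finally, $\bar U=\Psi(s,\kappa)-\Psi(\kappa,\kappa)$, where $\Psi(s,\kappa)=\frac12\big(\ell_s(s\theta/\kappa)+\ell_s(-s\theta/\kappa)\big)$. This function is even in $\theta$ and vanishes at $\theta=0$, so $\Psi/\theta^2$ is smooth in $(s,\kappa,\theta)$. We have
\[
\Psi(s,1)=\tfrac12\log\Big[\big(1+\beta(s)\theta^2(s^2-1)\big)^2-\alpha(s)^2s^2\theta^2\Big]-\log(1-\theta^2\lambda(s)),
\]
and \eqref{eq:der} gives $\partial_s\Psi(1,1)=\theta^2(2\beta-1-\alpha'+\lambda')/(1-\theta^2)=0$. Thus $N\bar U=O\big(k|s-\kappa|(|s-1|+|\kappa-1|)\big)$, and \eqref{eq:compare} follows from \eqref{eq:loc}.

\medskip
\noindent\emph{Step 4: $\kappa$ and $Z$ are almost deterministic.}
Note that $\E p_s(sw)=1-\theta^2\lambda(s)$. In particular, $dQ/dP=p_1(w)/(1-\theta^2)$ defines a probability law $Q$. This density is at least $1/2$ and at least $e^{\ell_1(w)}$. By \eqref{eq:compare} with $s=1$ and Lemma \ref{lem:det}(b), $\sum_i\ell_1(w_i)\geq\Lambda-C\log k$ on $\mathcal E$. Hence
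\begin{equation}
\label{eq:tilt}
\PP(\mathcal A)\leq k^Ce^{-\Lambda}Q^N(\mathcal A)\qquad\text{for every event }\mathcal A\subseteq\mathcal E.
\end{equation}

On $\mathcal E$ we have the pointwise bounds
\begin{align*}
|\chi(w_i)-\chi(v_i)/\kappa^2|&\leq C\big(\omega(v_i)+|\delta|\big),\\
\omega(w_i)&\leq C\big(\omega(v_i)+\theta^4(\kappa-1)^2+\delta^2\big),\\
|h(w_i)-h(v_i)|&\leq C\big(\sqrt{\omega(v_i)}+\theta^2\big)\big(|\kappa-1|\sqrt{\chi(v_i)}+|\delta|\big).
\end{align*}
For the first, note that no truncation occurs if $|v_i|\leq2$, and that $\omega(v_i)\geq1$ otherwise. The second follows from the first. For the third, use that $h$ has bounded support and $|h'|\leq C(\chi+\theta^2)\leq C(\sqrt\omega+2\theta^2)$. Summing and applying \eqref{eq:l1} and \eqref{eq:loc}, we obtain on $\mathcal E$
\begin{equation}
\label{eq:sums}
\begin{gathered}
\sum_i\chi(w_i)=\frac{N\theta^2}{\kappa^2}+O(\log k),\qquad\sum_i\omega(w_i)=O(\log k),\\
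\sum_ih(w_i)=6\sqrt k\,Z+O\big(\log k+\theta\sqrt{k\log k}\big).
\end{gathered}
\end{equation}

Let $W=N\E_Q\,\omega(w)$. Since $\omega$ is bounded, $Q^N(\mathcal E)\leq k^C(\E_Qe^{-\omega(w)})^N\leq k^Ce^{-cW}$. If $W>k^{1/4}$, then $\PP(\mathcal E)=o(\Delta)$ by \eqref{eq:tilt}. Assume therefore that $W\leq k^{1/4}$. Then $\chi(w)$ and $h(w)$ are bounded and have $Q$-variances $O(k^{1/4}/N)$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $\sum_i\chi(w_i)$ and $\sum_ih(w_i)$ are both within $k^{1/4}$ of their $Q$-expectations. Bernstein's inequality gives $Q^N(\mathcal E\setminus\mathcal E')\leq4e^{-ck^{1/4}}$, so $\PP(\mathcal E\setminus\mathcal E')=o(\Delta)$.

We may assume that $\mathcal E'$ is not empty. Let $\kappa_*$ be the value of $\kappa$ at one fixed point of $\mathcal E'$. By \eqref{eq:sums},
\begin{equation}
\label{eq:kappa}
|\kappa-\kappa_*|\leq Ck^{-3/4}\ \text{ on }\mathcal E',\qquad N\E_Q\,\chi(w)=(1+o(1))k.
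\end{equation}

We next transfer these moment estimates to $P$. We have $N\E\,\omega(w)\leq2W$, and so $N\E\chi(w)^2\leq4W+2N\theta^4=o(k)$. Also $N\E\chi(w)\leq N\theta^2\leq k$, so the Cauchy--Schwarz inequality gives $N\E\chi(w)^{3/2}=o(k)$. The event $|w|>1$ has probability $O(W/N)$ under both laws, and on its complement $dQ/dP=1+O(|w|+\theta^2)$. Therefore
\begin{equation}
\label{eq:mom}
N\E\chi(w)=(1+o(1))k,\qquad N\E\chi(w)^{3/2}=o(k),
\end{equation}
and
\[
N|\E_Qh(w)-\E h(w)|\leq CN\E\big[\omega(w)+\theta^2\sqrt{\omega(w)}\big]+CW=O\big(k^{1/4}+\theta k^{5/8}\big).
\]
Since $2\theta k^{3/4}\leq\sqrt k+k\theta^2\leq\sqrt k(1+3\eta)$, this and \eqref{eq:sums} show that $Z=N\E h(w)/(6\sqrt k)+o(1+\eta)$ on $\mathcal E'$.

Define the deterministic number
\[
z=\frac N{6\sqrt k}\,\E h\big((1-\theta^2)X\big)=\frac N{6\sqrt k}\,\E h(w+\theta^2).
\]
The function $h$ is Lipschitz, and $h'=3\chi-\theta^2+O(\chi^2+\theta^2\chi)$ almost everywhere. Integrating from $w$ to $w+\theta^2$ and using \eqref{eq:mom}, we get $N\E[h(w+\theta^2)-h(w)]=(2+o(1))k\theta^2=(6+o(1))\sqrt k\,\eta$. Consequently,
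\begin{equation}
\label{eq:Z}
Z=z-\eta+o(1+\eta)\qquad\text{on }\mathcal E'.
\end{equation}

\medskip
\noindent\emph{Step 5: the prefactor.}
Let $f(w)=\ell_{\kappa_*}(\kappa_*w)$ and $\Sigma=\sum_if(w_i)$, a sum of i.i.d.\ bounded variables. Combine \eqref{eq:compare} for $s=\kappa_*$ with \eqref{eq:kappa}, \eqref{eq:loc}, and Lemma \ref{lem:det}(c) for $r=\kappa$. This gives
\begin{equation}
\label{eq:final}
\Sigma\geq\Lambda+(1-o(1))\frac{Z^2}2-b(Z)-o(1)\qquad\text{on }\mathcal E'.
\end{equation}

Let $\bar w$ be $w$ clipped to $[-\sqrt B,\sqrt B]$. Then $\bar w^2=\chi(w)$, $|\E\bar w|\leq2\theta^2$, and
\[
f(w)=\kappa_*\alpha(\kappa_*)\,\bar w+O(\bar w^2+\theta^2),\qquad\kappa_*\alpha(\kappa_*)=1+o(1).
\]
So $\E e^{f(w)}=1+O(\theta^2)$. In addition $\E e^{f(w)}\leq1$, by the identity at the start of Step 4. The law $Q_*$ with density $e^{f(w)}/\E e^{f(w)}$ relative to $P$ thus has density $1+O(|\bar w|+\theta^2)$. By \eqref{eq:mom},
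\[
\E_{Q_*}f=O(\theta^2),\qquad N\var_{Q_*}f=(1+o(1))k,\qquad N\E_{Q_*}|f|^3=o(k).
\]
The function $y\mapsto e^{x-y}I\{y\geq x\}$ has integral $1$ and total variation $2$. By \eqref{eq:be}, uniformly in $x\in\R$,
\[
\PP(\Sigma\geq x)\leq\E_{Q_*}\big[e^{-\Sigma}I\{\Sigma\geq x\}\big]\leq\frac{1+o(1)}{\sqrt{2\pi k}}\,e^{-x}.
\]
Take $x$ to be the infimum over $\mathcal E'$ of the right side of \eqref{eq:final}. Since $e^{-(1-o(1))y^2/2}=\varphi(y)+o(1)$ uniformly in $y$, \eqref{eq:Z} gives
\begin{equation}
\label{eq:up}
\PP(\wh\mu_b\geq\rho^2)\leq\Big(\sup_{|y-(z-\eta)|\leq o(1+\eta)}\varphi(y)e^{b(y)}+o(1)\Big)\Delta.
\end{equation}
This also holds in the cases set aside in Step 4, where the left side is $o(\Delta)$.

Now replace $X$ by $-X$, $\wh\mu$ by $-\wh\mu$, and $b(y)$ by $-b(-y)$. The function $h$ is odd, so $Z$ and $z$ change sign, and \eqref{eq:up} becomes
\begin{equation}
\label{eq:down}
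\PP(\wh\mu_b\leq-\rho^2)\leq\Big(\sup_{|y-(z+\eta)|\leq o(1+\eta)}\varphi(y)e^{-b(y)}+o(1)\Big)\Delta.
\end{equation}
By passing to subsequences, we may assume that $\eta$ is bounded or that $\eta\to\infty$. If $\eta$ is bounded, the theorem follows by adding \eqref{eq:up} and \eqref{eq:down} and using equicontinuity. If $\eta\to\infty$, one of the two intervals lies at distance at least $\eta/2$ from the origin, so the corresponding supremum is $o(1)$. The other is at most $\sup_y\varphi(y)e^{|b(y)|}$, which does not exceed the supremum in the statement of the theorem. \qed

\end{document}
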